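# Self-stabilizing Distributed Average Tracking under Noise and Short Link Outages: A Rotating-leak Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers distributed average tracking for $n$-dimensional signals generated by linear, possibly unstable, systems with unknown bounded inputs. The agents are anonymous, know their current out-degrees, and broadcast $4n+2$ real numbers. The digraph need never be connected, provided that in each window of a sufficiently short length $\tau$, the links active for a fixed fraction of the window form a strongly connected graph. For any $T>0$ and a sufficiently large gain, an error bound is proved for arbitrary initial states and all $t\ge T$. It is linear in the perturbations of the last $T$ time units, plus $\tau$ times the signal amplitude and a decaying initial term. Both linear orders are optimal for bounded references. On digraphs that are always strongly connected, the unperturbed discontinuous estimator is exact from time $T$ on, and a boundary-layer version gives exponential tracking with continuous inputs for stabilizable systems. On such digraphs, adaptive gains, if exchanged exactly, remove all global information and retain finite-time exactness of the unperturbed discontinuous estimator.

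## 1 Introduction

Distributed average tracking asks every agent of a network to follow the average of several time-varying signals, each of which is known to one agent only. It is a basic tool in sensor fusion, formation control and distributed optimization [1].

Linear estimators [2], [3], [4] leave a steady-state error for general signals. Chen, Cao and Ren [5] removed this error by signum coupling on undirected graphs. Zhao, Liu, Li and Duan [6] treated signals $\dot r_i=Ar_i+Bf_i$ with bounded unknown $f_i$. Their main theorem gives asymptotic tracking with continuous inputs. It assumes a fixed connected undirected graph, synchronized clocks, exact data and, unless $A$ is Hurwitz, a prescribed initial state. The proof rests on a conserved sum, and an error in this sum is never corrected. Section 5 shows that the modification proposed in [6, Corollary 1] does not repair this.

Later work addressed initialization in two ways.

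- Writing the estimate through the graph Laplacian gives finite-time convergence from any state on a fixed undirected graph [1], [7].
- Adding a leak makes the wrong sum decay [7], [8]. This includes the high-order protocol REDCHO [9], whose global convergence was recently proved in [10]. Recovery is then only asymptotic, the graph is undirected, and references that diverge from each other are excluded.

On unbalanced digraphs, [11] and [12] obtain bounded errors for general signals. Self-stabilizing computation in anonymous dynamic networks is known in synchronous rounds, with memory that grows with the network [13].

This paper seeks an algorithm that recovers from any state in a prescribed time while the graph keeps changing. Its contributions are the following.

1. On arbitrarily switching strongly connected digraphs, anonymous agents that know their out-degrees recover the exact average by a prescribed time, for every $A$. This holds for exact data, zero boundary layer and a sufficiently large gain. Memory and message size do not depend on the number of agents. We know of no earlier result of this kind even for undirected switching graphs.
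2. The same algorithm tolerates errors in all measurements and messages, as well as sufficiently short losses of connectivity. Its error is linear in both, which is the best possible order for bounded references.
3. On digraphs that are always strongly connected, an adaptive version with exactly exchanged gains needs no global information. With exact data it achieves asymptotic tracking by continuous inputs, where [6, Theorem 2] gives ultimate boundedness.

The main device is a complex leak. It rotates the hidden error of the conserved sum into the imaginary part of the estimate, where each agent can observe it. The price, compared with [6], is communication of internal variables and much larger gains.

*Notations.* Let $\mathbf i=\sqrt{-1}$ and $a_+=\max\{a,0\}$, and let $\|\cdot\|$ be the Euclidean norm. For $\eta=(\eta_1,\dots,\eta_N)$ with $\eta_i\in\mathbb C^n$, write $\bar\eta=\frac1N\sum_i\eta_i$, $\|\eta\|_\infty=\max_i\|\eta_i\|$, $\|\eta\|_1=\sum_i\|\eta_i\|$ and $\operatorname{osc}\eta=\max_{i,j}\|\eta_i-\eta_j\|$. Matrices of size $N$ act on the agent index. The positive constant $C$ may change from line to line, and $O(a)$ is a term of norm at most $Ca$. Differential relations hold almost everywhere (a.e.). A maximum of finitely many absolutely continuous functions has a.e. the same derivative as each function attaining it.

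## 2 Preliminaries

### 2.1 Graph theory

Let $\mathcal G(t)$ be a digraph without loops on $N\ge2$ nodes, depending measurably on $t$. Its adjacency matrix $\mathcal A(t)$ has $a_{ij}=1$ if $i$ receives from $j$, and $a_{ij}=0$ otherwise. The in-neighbor set of $i$ is $\mathcal N_i(t)$ and its out-degree is $d_i(t)$. For any nonnegative matrix $\mathcal A$, put
$$L=\operatorname{diag}(\mathcal A\mathbf 1)-\mathcal A,\qquad L_o=\operatorname{diag}(\mathcal A^T\mathbf 1)-\mathcal A .$$
Then $L\mathbf 1=0$ and $\mathbf 1^TL_o=0$.

Let $\alpha\in(0,1]$ and $\tau>0$. The graph is **$(\alpha,\tau)$-connected** on an interval if, in every subinterval of length $\tau$, the edges present for a total time of at least $\alpha\tau$ form a strongly connected digraph. It is $(\alpha,0)$-connected if this holds for all $\tau>0$.

A graph that is strongly connected at a.e. time is $(N^{-2},0)$-connected, because every cut is then crossed at a.e. time by one of fewer than $N^2$ edges. A directed cycle whose edges are activated one at a time in a fixed order, each for a time $\tau/N$, is $(1/N,\tau)$-connected.

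A recovery time $T>0$ is fixed throughout.

**Assumption 1.** There is $\alpha\in(0,1]$ such that, for each $t\ge T$, the graph is $(\alpha,\tau_t)$-connected on $[t-T,t]$ for some $\tau_t\ge0$. Agent $i$ knows $d_i(t)$.

Let $\mathcal W$ be the set of matrices with zero diagonal and entries in $[0,1]$ whose entries of size at least $\alpha$ form a strongly connected digraph.

### 2.2 A common Lyapunov norm

The first lemma is the classical converse construction for switched systems [14].

**Lemma 1.** Let $|\cdot|$ be a seminorm on a finite-dimensional space and $\mathcal H$ a set of linear maps. Suppose that $|x(t)|\le C_0e^{-\lambda t}|x(0)|$ whenever $\dot x=H(t)x$ with piecewise constant $H(t)\in\mathcal H$. Then there is a seminorm $V$ with $|x|\le V(x)\le C_0|x|$ such that, along any absolutely continuous curve $x$, at a.e. time,
$$\vartheta\,\tfrac{d}{dt}V(x)\le-g\lambda V(x)+V(\vartheta\dot x-gHx)\quad\text{for all }\vartheta,g\ge0,\ H\in\mathcal H. \tag{1}$$

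**Proof.** Let $V(x)$ be the supremum of $e^{\lambda t}|x(t)|$ over all $t\ge0$ and all switched solutions starting at $x$. This is a seminorm with the stated bounds. Concatenating switching signals gives $V(e^{tH}x)\le e^{-\lambda t}V(x)$. Where $x$ and $V(x)$ are differentiable, apply $V$ to
$$x(t+\vartheta a)=e^{agH}x(t)+a(\vartheta\dot x-gHx)+o(a),$$
subtract $V(x(t))$, divide by $a$ and let $a\downarrow0$. ∎

On the space $\mathcal X=\{\xi=(\eta,p):\sum_i(\eta_i+p_i)=0\}$, with $\|\xi\|_\infty=\max\{\|\eta\|_\infty,\|p\|_\infty\}$, define
$$H(\mathcal A,\mu)\xi=(-L\eta+\mu p,\ \ L\eta-\mu p-L_op).$$
This is a continuous-time form of the surplus dynamics of Cai and Ishii [15]. Time-varying probability vectors like those in the next proof are also used in [16].

**Lemma 2.** There are $\sigma,\mu_0,C>0$, depending only on $N$ and $\alpha$, with the following property. For each $\mu\in(0,\mu_0]$ there is a norm $V$ on $\mathcal X$ with
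$$2N\|\xi\|_\infty\le V(\xi)\le C\|\xi\|_\infty$$
that satisfies (1) for $\lambda=\sigma\mu$ and $\mathcal H=\{H(\mathcal A,\mu):\mathcal A\in\mathcal W\}$.

**Proof.** Let $\mathcal A(t)\in\mathcal W$ be piecewise constant. The transition matrices $\Phi(t,t')$ of $-L$ and $\Psi(t,t')$ of $-L_o$ are row stochastic and column stochastic, respectively. Both are entrywise at least $e^{-N(t-t')}(I+\int_{t'}^t\mathcal A)$.

Split a unit interval into $N$ equal parts. On each part, every nonempty proper set of nodes has an outgoing edge of integrated weight at least $\alpha/N^3$. Each part therefore enlarges the set reached from a given node until all nodes are reached. Hence all entries of $\Phi(t+1,t)$ and $\Psi(t+1,t)$ are at least
$$\sigma=e^{-N}(\alpha/N^3)^N .$$

It follows that $\Phi$ does not increase $\operatorname{osc}$ and contracts it by the factor $1-N\sigma\le e^{-\sigma}$ per unit time. The same holds for $\Psi$ and $\|\cdot\|_1$ on zero-sum vectors. Lemma 1 gives seminorms $X$ and $Y$, equivalent to these two, that satisfy (1) with rate $\sigma$ for $-L$ and $-L_o$, respectively.

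Consider a solution of $\dot\xi=H(\mathcal A(t),\mu)\xi$ on $[0,t_1]$. Define the probability vectors
$$\pi(t)=\Psi(t,0)\mathbf 1/N,\qquad \varpi(t)^T=\mathbf 1^T\Phi(t_1,t)/N .$$
All entries of $\pi$ are at least $\sigma$; for $t\le1$ use $\pi_i\ge e^{-N}/N$. Put $\eta_0=\varpi^T\eta$ and $\zeta=p+\pi\mathbf 1^T\eta$. Then $\mathbf 1^T\zeta=0$ and
$$\dot\eta_0=\mu\varpi^Tp,\qquad \dot\zeta=-L_o\zeta-(I-\pi\mathbf 1^T)\dot\eta .$$
With $X=X(\eta)$ and $Y=Y(\zeta)$, we have $p=-N\pi\eta_0+O(X+Y)$. Since $N\varpi^T\pi\ge2\sigma$, there is $C_1\ge1$ such that
$$\begin{aligned}
\tfrac d{dt}\|\eta_0\|&\le-2\sigma\mu\|\eta_0\|+C_1\mu(X+Y),\\
\dot X&\le-\sigma X+C_1\mu(\|\eta_0\|+X+Y),\\
\dot Y&\le-\sigma Y+C_1X+C_1\mu(\|\eta_0\|+X+Y).
\end{aligned}$$
Thus $F=Y+2C_1X/\sigma$ satisfies $\dot F\le-\frac\sigma2F+C_2\mu(\|\eta_0\|+F)$ for some $C_2$. For $Z=\|\eta_0\|+\sigma F/C_2$ and small $\mu$, this gives
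$$\dot Z\le-\sigma\mu\|\eta_0\|-\Big(\frac{\sigma^2}{2C_2}-(C_1+\sigma)\mu\Big)F\le-\sigma\mu Z .$$
The function $Z$ is equivalent to $\|\xi\|_\infty$, with constants depending only on $N$ and $\alpha$. Hence $\|\xi(t_1)\|_\infty\le Ce^{-\sigma\mu t_1}\|\xi(0)\|_\infty$. Now apply Lemma 1 to $2N\|\cdot\|_\infty$. ∎

## 3 Self-stabilizing average tracking for signals with general linear dynamics

Agent $i$ measures a signal $r_i\in\mathbb R^n$ satisfying
$$\dot r_i=Ar_i+Bf_i,\qquad\|f_i(t)\|\le f_0, \tag{2}$$
where $f_i$ is measurable and unknown. Put $\ell=\max\{\|A\|,\|B\|f_0\}$.

**Assumption 2.** The pair $(A,B)$ is stabilizable.

Each agent has states $y_i,w_i,z_i\in\mathbb C^n$ and $\theta_i,m_i\ge0$, a gain $\kappa_i\ge1$, and a boundary layer $\delta_i(t)\ge0$. Its clock $t_i$ differs from $t$ by an arbitrary constant. It computes
$$\begin{aligned}
p_i&=r_i-y_i-w_i,\qquad q_i=\sum_{j\in\mathcal N_i}(y_j-y_i),\\
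\rho_i&=\max\{\delta_i,\ \|p_i\|,\ \|q_i\|,\ \theta_j:\ j\in\mathcal N_i\cup\{i\}\},\\
M_i&=\max\{1,\ \|r_i\|,\ \|y_i\|,\ \|w_i\|,\ \theta_i,\ m_j:\ j\in\mathcal N_i\cup\{i\}\},
\end{aligned}\tag{3}$$
and sets $(p_i^\circ,q_i^\circ,\theta_i^\circ)=(p_i,q_i,\theta_i)/\rho_i$. It broadcasts $(y_i,v_i,\theta_i,m_i)$, where $v_i=\kappa_i^2m_ip_i^\circ$, and runs
$$\begin{aligned}
\dot y_i&=m_i\big(\kappa_i^2q_i^\circ+\kappa_i^{3/2}p_i^\circ\big),\\
\dot w_i&=\Lambda w_i+d_iv_i-\sum_{j\in\mathcal N_i}v_j,\\
\dot\theta_i&=m_i\big(\kappa_i^4(1-\theta_i^\circ)-\kappa_i\theta_i^\circ\big),\\
\dot m_i&=\kappa_i^6(M_i-m_i)-m_i .
\end{aligned}\tag{4}$$
Here $\Delta=T/4$ and $\Lambda=-1+\mathbf i\pi/(2\Delta)$. The estimate $\hat r_i$ of the average is given by the local corrector
$$\dot z_i=\Lambda z_i,\qquad \operatorname{Im}z_i:=-\operatorname{Im}y_i\ \text{ whenever }t_i\in\Delta\mathbb Z,\qquad \hat r_i=\operatorname{Re}(y_i+z_i). \tag{5}$$
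We take $z_i$ right continuous. Only its imaginary part jumps, so $\hat r_i$ is continuous.

Finally, the filter of [6] is driven by this estimate:
$$\begin{gathered}
\dot s_i=As_i+Bu_i,\qquad x_i=s_i+r_i,\\
u_i=\omega_i+c_ih_i,\qquad \omega_i=K(x_i-\hat r_i),\qquad h_i=\frac{\omega_i}{\|\omega_i\|+\delta_i}.
\end{gathered}\tag{6}$$

**Perturbations.** Each measured $r_i$ and each received $y_j,v_j,\theta_j,m_j$ may carry an arbitrary measurable error, which may differ from link to link. A locally bounded function $\nu(t)$ bounds the norms of all these errors and all $\delta_i(t)$. From now on $p_i,q_i,x_i$ denote the true values, while $\rho_i,M_i,\omega_i$ and the normalized variables are computed from the corrupted data. In particular,
$$\|\rho_ip_i^\circ-p_i\|\le\nu,\quad\|\rho_iq_i^\circ-q_i\|\le N\nu,\quad\|p_i^\circ\|,\|q_i^\circ\|\le1,\quad0\le\theta_i^\circ\le1. \tag{7}$$

**Solutions.** If $\rho_i=0$, the normalized variables may take any values allowed by (7). If $\omega_i=0$ and $\delta_i=0$, then $h_i$ may be any vector in the unit ball. Extend the equations to $\theta_i<0$ by setting $\theta_i^\circ=0$.

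The resulting differential inclusion is measurable in time and upper semicontinuous in the state, with compact convex values and linear growth. It therefore has global solutions [17], along which $\theta_i$ and $m_i$ stay nonnegative. All results below hold for every solution. No set-valued term occurs when all $\delta_i>0$.

**Remark 1.** The variables $\theta_i$ provide a nearly common error scale, so that (4) behaves like a unit-vector version of the surplus dynamics [15]. The variables $m_i$ provide a nearly common speed, proportional to the size of the signals and states. Scaling a gain by the initial state to fix a settling time appears in [18]. The corrector (5) is a deadbeat observer in the spirit of [19], [20], and the feedback in (6) follows [6], [21].

Define
$$\eta_i=y_i-\bar r+\bar w,\qquad \xi=(\eta,p),\qquad S=\max_i\max\{1,\|r_i\|,\|y_i\|,\|w_i\|,\theta_i,m_i\}.$$
Then $\xi\in\mathcal X$ for every state, and $\|\xi\|_\infty\le3S$. Since $\mathbf 1^TL_o=0$,
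$$\|\dot{\bar w}-\Lambda\bar w\|\le N\nu. \tag{8}$$
The next lemma shows that the bias $\bar w$ is removed once $\eta$ is small.

**Lemma 3.** There is $C=C(N,T)$ such that, for $t\ge T/2$,
$$\|z_i(t)-\bar w(t)\|+\|\hat r_i(t)-\bar r(t)\|\le C\sup_{[t-T/2,\,t]}(\|\eta_i\|+\nu).$$

**Proof.** Let $a$ be the supremum and $\tilde z=z_i-\bar w$. Since $\bar r$ is real, $\operatorname{Im}\tilde z=-\operatorname{Im}\eta_i$ just after each reset. Between resets, $\dot{\tilde z}=\Lambda\tilde z+O(a)$ by (8).

The last two resets $t'$ and $t'+\Delta$ lie in $(t-T/2,t]$. Because $e^{\Lambda\Delta}=\mathbf ie^{-\Delta}$,
$$\operatorname{Re}\tilde z(t'+\Delta)=-e^{-\Delta}\operatorname{Im}\tilde z(t')+O(a)=O(a).$$
The second reset makes the imaginary part $O(a)$ as well. Hence $\tilde z(t)=O(a)$. Finally, $\hat r_i-\bar r=\operatorname{Re}(\eta_i+\tilde z)$. ∎

The central estimate allows slightly unequal, time-varying gains, which are needed in Section 4.

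**Lemma 4.** For each $b\ge0$ there are $\kappa^*$ and $C$, depending only on $N,\alpha,\ell,T,b$, with the following property. Let $\kappa\ge\kappa^*$. Suppose that on an interval $I$ of length $T$ the graph is $(\alpha,\tau)$-connected and $\kappa\le\kappa_i(t)\le\kappa+b$ for all $i$. Then, on the second half of $I$,
$$\|\xi\|_\infty+\max_i\theta_i\le C\kappa^5\beta,\qquad\text{where }\ \beta=\sup_I\nu+\kappa^7\tau\max_IS .$$

**Proof.** Take $I=[0,T]$. Constants in this proof do not depend on $\kappa$, and $\kappa^*$ is increased finitely many times. The case $\tau=0$ follows by letting $\tau\downarrow0$. If $\tau>\kappa^{-7}$, then $\beta\ge\max_IS$ and the claim is immediate. So assume $0<\tau\le\kappa^{-7}\le\Delta/2$.

*Step 1: averaging over a window.* By (2) and (4), the derivatives of $r_i,y_i,w_i,\theta_i$ are $O(\kappa^4S+\nu)$, and $\dot m_i=O(\kappa^6(S+\nu))$. If $m_i=S$, then $0\le M_i-m_i\le\nu$. Therefore
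$$|\dot S|\le C(\kappa^4S+\kappa^6\nu). \tag{9}$$
Over a time $\tau$, each of $r_i,y_i,w_i,\theta_i,m_i$, and hence $S$, varies by at most $C\beta/\kappa\le\beta$. The error $\xi$ varies by at most $3\beta$.

For $t\in[\tau,T]$ write $\langle a\rangle(t)=\frac1\tau\int_{t-\tau}^ta(t')\,dt'$. Then $\frac d{dt}\langle a\rangle=\langle\dot a\rangle$ for absolutely continuous $a$, and $\langle\mathcal A\rangle\in\mathcal W$.

We always have $\rho_i-\theta_i\ge0$. While an edge from $j$ to $i$ is present in the window, we also have $\rho_i-\theta_i\ge\langle\theta_j\rangle-\langle\theta_i\rangle-3\beta$. Thus
$$\langle\theta_j\rangle-\langle\theta_i\rangle\le\alpha^{-1}\langle\rho_i-\theta_i\rangle+3\beta\qquad\text{if }\langle a_{ij}\rangle\ge\alpha .$$
Sum this along a simple path from a maximizer of $\langle\theta_i\rangle$ to a minimizer, and argue in the same way for $m$. This gives
$$\operatorname{osc}\langle\theta\rangle\le C\sum_i\langle\rho_i-\theta_i\rangle+C\beta,\qquad
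\operatorname{osc}\langle m\rangle\le C\sum_i\langle M_i-m_i\rangle+C\beta. \tag{10}$$

*Step 2: the speeds nearly agree.* Put $\Sigma=\langle S\rangle$ and $D=\sum_i\langle S-m_i\rangle$. Throughout the window,
$$S\le\max_iM_i+\beta\le\max_i\langle m_i\rangle+\sum_i(M_i-m_i)+2\beta .$$
With (10), this yields $D\le C\sum_i\langle M_i-m_i\rangle+C\beta$. By (4) and (9),
$$\dot D\le-\kappa^6D/C+C\kappa^4(\Sigma+\kappa^2\beta),\qquad|\dot\Sigma|\le C\kappa^4(\Sigma+\kappa^2\beta).$$
The ratio $D_1=D/(\Sigma+\kappa^2\beta)$ lies in $[0,N]$, so $\dot D_1\le-\kappa^6D_1/C+C\kappa^4$. Hence $D_1\le C\kappa^{-2}$ on $[\Delta,T]$. It follows that
$$|m_i(t')-\Sigma(t)|\le C\big(\kappa^{-2}\Sigma(t)+\beta\big),\qquad t\in[\Delta,T],\quad t'\in[t-\tau,t]. \tag{11}$$

*Step 3: a Lyapunov function.* Take the norm of Lemma 2 for $\mu=\kappa^{-1/2}$ and abbreviate $V=V(\langle\xi\rangle)$. Define
$$\vartheta=\max_i\langle\theta_i\rangle,\qquad\Theta=\max\{V,\vartheta\},\qquad W=2\Theta-\frac1N\sum_i\langle\theta_i\rangle .$$
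Then $\Theta\le W\le2\Theta\le C\Sigma$. We claim that, a.e. on $[\Delta,T]$,
$$W>\kappa^5\beta\quad\Longrightarrow\quad\dot W\le-\kappa\Sigma/2. \tag{12}$$

Fix such a time. Then $\beta\le2\kappa^{-5}\Theta\le C\kappa^{-5}\Sigma$. By (11), (3) and $V\ge2N\|\langle\xi\rangle\|_\infty$, throughout the window we have
$$m_i\kappa_i^k=\Sigma\kappa^k\big(1+O(1/\kappa)\big)\quad(0\le k\le4),\qquad\rho_i\le\Theta+C\beta\le2\Theta. \tag{13}$$
Moreover, (2), (4) and (8) give
$$\dot\xi=(\dot y,\ -\dot y-L_ov)+O(\Sigma). \tag{14}$$
Let $J=\sum_i\langle1-\theta_i^\circ\rangle\ge0$. From (4) and (13),
$$\dot W\le2\dot\Theta-\frac{\kappa^4\Sigma J}{2N}+\frac54\kappa\Sigma. \tag{15}$$
There are three cases.

**Case (a): $\Theta=\langle\theta_i\rangle$ for some $i$.** In the window $\theta_i\ge\Theta-\beta$, so (13) gives $1-\theta_i^\circ\le C\kappa^{-5}$. Hence $\dot\Theta=\langle\dot\theta_i\rangle\le-\frac78\kappa\Sigma$, and (15) implies (12).

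**Case (b): $\Theta=V$ and $J\ge1/\kappa$.** By (14), $\dot V\le C\kappa^2\Sigma$. Thus $\dot W\le\big(C\kappa^2-\kappa^3/(2N)\big)\Sigma$, which implies (12).

**Case (c): $\Theta=V$ and $J<1/\kappa$.** Since $\rho_i-\theta_i=\rho_i(1-\theta_i^\circ)$, we have $\sum_i\langle\rho_i-\theta_i\rangle\le2V/\kappa$. Also
$$|\rho_i-\vartheta|\le(\rho_i-\theta_i)+\beta+\operatorname{osc}\langle\theta\rangle .$$
By (10), therefore,
$$\langle|\rho_i-\vartheta|\rangle\le CV/\kappa. \tag{16}$$
Here $\vartheta$ and all averages are held at their values at time $t$. At each time $t'$ of the window, (7) gives
$$\vartheta p_i^\circ=\langle p_i\rangle+O(\beta+|\rho_i-\vartheta|),\qquad
\vartheta q_i^\circ=-\big(L(t')\langle\eta\rangle\big)_i+O(\beta+|\rho_i-\vartheta|).$$
Multiply (14) by $\vartheta\le V$, and substitute these relations and (13):
$$\vartheta\dot\xi(t')=\kappa^2\Sigma\Big[H(\mathcal A(t'),\mu)\langle\xi\rangle+O\Big(\frac V\kappa+\sum_i|\rho_i(t')-\vartheta|\Big)\Big].$$
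The map $H$ is affine in $\mathcal A$. Averaging and using (16) gives
$$\vartheta\,\tfrac d{dt}\langle\xi\rangle=\kappa^2\Sigma\big[H(\langle\mathcal A\rangle,\mu)\langle\xi\rangle+O(V/\kappa)\big].$$
Now (1), with $g=\kappa^2\Sigma$, yields
$$\vartheta\dot V\le(-\sigma\kappa^{3/2}+C\kappa)\Sigma V\le-\tfrac\sigma2\kappa^{3/2}\Sigma V<0 .$$
So $0<\vartheta\le V$, and $\dot V\le-\frac\sigma2\kappa^{3/2}\Sigma$. Together with (15), this proves (12).

*Step 4: the settling time.* By (12), once $W\le\kappa^5\beta$ at a time in $[\Delta,T]$, this remains true. Suppose that $W(\Delta)>\kappa^5\beta$. Then $\langle m_1\rangle(\Delta)\ge\Sigma(\Delta)/2\ge W(\Delta)/C$ by (13). Since $\dot m_1\ge-m_1$,
$$\Sigma(t)\ge\langle m_1\rangle(t)\ge e^{-T}W(\Delta)/C\qquad\text{on }[\Delta,T].$$
By (12), $W$ reaches $\kappa^5\beta$ within a time $C/\kappa\le\Delta$. Thus $W\le\kappa^5\beta$ on $[T/2,T]$. Finally, $\xi$ and $\theta_i$ differ from their averages by at most $3\beta$. ∎

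**Algorithm 1.**

1. Choose $Q>0$, let $P>0$ solve $PA+A^TP-PBB^TP+Q=0$, and set $K=-B^TP$.
2. Choose a common constant $\kappa_i=\kappa\ge\kappa^*$, with $\kappa^*$ from Lemma 4 for $b=0$.
3. Choose constants $c_i\ge2f_0$.

Write
$$\nu_t=\sup_{[t-T,t]}\nu,\qquad R(t)=1+\sup_{[0,t]}(\|r\|_\infty+\nu).$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and design (3)–(6) by Algorithm 1. There are $\Gamma,\tau^*>0$, depending only on $N,\alpha,\ell,T,\kappa$, such that the following holds if $\tau_t\le\tau^*$ for all $t\ge T$. The initial states and clock offsets are arbitrary.

1. For all $i$ and $t\ge T$,
$$\|\hat r_i(t)-\bar r(t)\|\le\Gamma\Big[\nu_t+\tau_t\big(R(t)+e^{-t/2}S(0)\big)\Big]. \tag{17}$$
2. For $t\ge T$, the states $y_i,w_i,z_i,\theta_i,m_i$ have norm at most $\Gamma\big(R(t)+e^{-t/2}S(0)\big)$.
3. If the right side of (17) tends to zero, then $x_i-\bar r\to0$. If it decays exponentially, so does $x_i-\bar r$.

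**Proof.** Constants may now depend on $\kappa$. We first bound $S$. Fix $t_1>0$ and put
$$\Omega(t)=\Gamma_0\big(R(t_1)+e^{-t/2}S(0)\big).$$
By (9) and Gronwall's inequality, $S<\Omega$ on $[0,\min\{T,t_1\}]$ if $\Gamma_0$ is large.

Suppose that $S=\Omega$ for the first time at some $t\in(T,t_1]$. Then $\max_{[t-T,t]}S\le e^{T/2}\Omega(t)$. By (8),
$$\|\bar w(t)\|\le e^{-t}S(0)+NR(t). \tag{18}$$
Use Lemma 4 together with $y_i=\eta_i+\bar r-\bar w$ and $w_i=r_i-y_i-p_i$. Every term in the maximum defining $S(t)$, other than the $m_i$, is then at most $C(1/\Gamma_0+\tau^*)\Omega(t)$. Choose $\Gamma_0\ge4\kappa^6$ large and $\tau^*$ small, independently of $t_1$, so that this is at most $\Omega(t)/2$.

Just before $t$ we then have $S=\max_im_i>3\Omega/4$, and so
$$\dot S\le\kappa^6\nu-S\le\Omega/4-S<-\Omega/2\le\dot\Omega .$$
This is impossible, because $S-\Omega$ reaches zero from below. Hence $S(t)\le\Gamma_0(R(t)+e^{-t/2}S(0))$ for all $t$.

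Lemma 4 on $[t-T,t]$, followed by Lemma 3, now gives (17). The same lemmas and (18) bound $z_i$. This proves statements 1 and 2.

For statement 3, put $\chi_i=x_i-\bar r$, $U_i=\chi_i^TP\chi_i$ and $e_i=K\chi_i-\omega_i$. Then
$$\dot\chi_i=A\chi_i+B(u_i+f_i-\bar f),\qquad\|e_i\|\le\|K\|(\|\hat r_i-\bar r\|+\nu).$$
The Riccati equation gives
$$\dot U_i=-\chi_i^TQ\chi_i+\|e_i\|^2-\|\omega_i\|^2-2(\omega_i+e_i)^T(c_ih_i+f_i-\bar f).$$
We have $\|f_i-\bar f\|\le2f_0$ and $\|\omega_i\|\le\omega_i^Th_i+\delta_i$. With $\gamma=\lambda_{\min}(Q)/\lambda_{\max}(P)$, it follows that
$$\dot U_i\le-\gamma U_i-2(c_i-2f_0)\omega_i^Th_i+4f_0\delta_i+\|e_i\|^2+(2c_i+4f_0)\|e_i\|. \tag{19}$$
The second term is nonpositive. Statement 3 follows by comparison. ∎

Taking $\alpha=N^{-2}$ and $\tau_t=0$ gives the following case. Its last statement contains the tracking conclusion of [6, Theorem 1].

**Corollary 1.** In Theorem 1, let $\mathcal G(t)$ be strongly connected for a.e. $t$, with no dwell-time condition, and take $\alpha=N^{-2}$. Then, for any initial states and even for unbounded references:

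1. $\|\hat r_i(t)-\bar r(t)\|\le\Gamma\sup_{[t-T,t]}\nu$ for all $t\ge T$.
2. With exact data and $\delta_i=0$, one has $\hat r_i(t)=\bar r(t)$ for all $t\ge T$.
3. With exact data and $\delta_i=\varepsilon e^{-\varphi t_i}$, where $\varepsilon,\varphi>0$, the inputs $u_i$ are continuous and $x_i-\bar r\to0$ exponentially.

Neither linear order in (17) can be improved.

**Proposition 1.** Let $B\ne0$, $f_0>0$ and $\alpha\le1/2$. There is $C>0$ with the following property. For all sufficiently small constants $\nu,\tau\ge0$, every $t\ge1$ and every deterministic causal distributed algorithm, some agent has error at least $(\nu+\tau)/C$ at time $t$ in some instance of (2). In that instance $\|r\|_\infty\le1$ on $[0,t]$, the data errors are at most $\nu$, and the graph is $(\alpha,\tau)$-connected.

**Proof.** Choose $f$ with $\|f\|=f_0$ and $Bf\ne0$. Start a reference at zero and apply the input $\pm f$ only on $[t-a,t]$. For small $a$, its norm is at most $C_1a$ up to time $t$, and at least $a/C_1$ at time $t$.

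First take $a=\nu/C_1$, the complete graph, and this reference for all agents. Errors of size $\nu$ can make all measurements zero for both signs. The outputs then agree, so one sign gives an error of at least $\nu/C_1^2$.

Next take $a=\tau/2$, and let the graph be empty on $[t-a,t]$ and complete otherwise. Give this reference to agent 2 and zero to the others. Agent 1 has the same data for both signs, so one sign gives an error of at least $\tau/(2NC_1)$. The larger of the two bounds proves the claim. ∎

**Remark 2.** Statements 1 and 2 of Theorem 1 use only $\|\dot r_i\|\le\ell(1+\|r_i\|)$. They therefore also cover heterogeneous or nonlinear generators with this growth bound.

**Remark 3.** The results have the following limits.

- The threshold $\kappa^*$ produced by the proof grows faster than exponentially in $N$. The constant $\Gamma$ is correspondingly large and $\tau^*$ small. Proposition 1 concerns the orders in $\nu$ and $\tau$, not these constants or the factor $R(t)$.
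- Exactness at time $T$ concerns the estimate $\hat r_i$ with zero boundary layer. The filter state $x_i$ converges asymptotically.
- Out-degrees must be known. This is automatic on undirected graphs. Without such information, anonymous deterministic broadcast networks cannot in general compute even a static average [22].

## 4 Self-stabilizing average tracking with adaptive coupling strengths

Algorithm 1 needs bounds on $N$ and $f_0$. To remove them, let $\{a\}$ denote the fractional part of $a$, and define the continuous function
$$\psi(a)=\{a\}\sqrt{1-\{a\}} .$$
Let $E_i=\rho_i\max\{\|p_i^\circ\|,\|q_i^\circ\|\}$ be the residual measured by agent $i$. Each agent also broadcasts $\kappa_i$ and runs
$$\begin{aligned}
\dot\kappa_i&=\sum_{j\in\mathcal N_i}(\kappa_j-\kappa_i)_++\psi(\kappa_i)+\min\{1,(E_i-\kappa_i^6\delta_i)_+\},\\
\dot c_i&=\omega_i^Th_i .
\end{aligned}\tag{20}$$
The term $\psi$ acts as a ratchet: a gain that leaves one integer reaches the next in finite time. The law for $c_i$ is of the standard type used in [6], [21].

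**Algorithm 2.**

1. Choose $K$ as in Algorithm 1, and any $T>0$.
2. Choose $\varepsilon,\varphi\ge0$ and set $\delta_i=\varepsilon e^{-\varphi t_i}$.
3. Run (3)–(6) and (20) from any states with $\kappa_i(0)\ge1$ and $c_i(0)\ge0$.

**Theorem 2.** Let Assumption 2 hold, let $\mathcal G(t)$ be strongly connected for a.e. $t$, and let the agents know their out-degrees. Suppose that the $\kappa_j$ are received exactly and that all other data errors are at most $\nu_0\varepsilon e^{-\varphi t}$, where $\nu_0$ is unknown. For every solution of Algorithm 2 there are finite $t_f$ and $C_f$ such that:

1. All $\kappa_i$ are constant on $[t_f,\infty)$, and
$$\|\hat r_i(t)-\bar r(t)\|\le C_f\,\varepsilon e^{-\varphi t}\qquad(t\ge t_f).$$
In particular, the estimate is exact after a finite time if $\varepsilon=0$.
2. If $\varphi>0$, then each $c_i$ has a finite limit and $x_i-\bar r\to0$.

**Proof.** Enlarge $\nu_0$ so that $\nu(t)=\nu_0\varepsilon e^{-\varphi t}$ also bounds all $\delta_i$. The gains are nondecreasing, and $\kappa_{\max}=\max_i\kappa_i$ satisfies $\dot\kappa_{\max}\le2$. The other equations thus have linear growth on bounded time intervals, and solutions are global.

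Let $D=\sum_i(\kappa_{\max}-\kappa_i)$. Summing (20) along a path from a largest to a smallest gain gives $\sum_i\dot\kappa_i\ge D/N$. Therefore $\dot D\le2N-D/N$, and $D\le D_0:=\max\{D(0),2N^2\}$. On every interval $[t-T,t]$, all gains lie in $[\kappa,\kappa+b]$, where
$$\kappa=\min_i\kappa_i(t-T),\qquad b=D_0+2T .$$

Suppose that $\kappa_{\max}\to\infty$. Then $\kappa\to\infty$, and for large $t$ Lemma 4 applies with $\alpha=N^{-2}$ and $\tau=0$. It gives
$$E_i(t)\le2N\|\xi(t)\|_\infty+N\nu(t)\le C\kappa^5\nu(t-T)\le C'\kappa^5\delta_i(t)\le\kappa_i(t)^6\delta_i(t),$$
where $C'$ does not depend on $t$. So $\dot\kappa_{\max}=\psi(\kappa_{\max})$ after some time $t_1$. Choose an integer $k\ge\kappa_{\max}(t_1)$. Since $\psi(a)\le a-k$ for $a\ge k$, Gronwall's inequality shows that $\kappa_{\max}$ never exceeds $k$. This is a contradiction.

Hence each $\kappa_i$ increases to a finite limit $k_i$. Because $\dot\kappa_i\ge\psi(\kappa_i)$, this limit is an integer. For $a=k_i-\kappa_i\in(0,\frac12]$ we have $\dot a\le-\frac12\sqrt a$, so the limit is attained in finite time. Afterwards the three nonnegative terms in $\dot\kappa_i$ vanish, and $E_i\le k_i^6\delta_i$ a.e.

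For a strongly connected graph, $\max\{\|p\|_\infty,\|L\eta\|_\infty\}$ is a norm on $\mathcal X$. Indeed, if it vanishes, then the $\eta_i$ are equal and sum to zero. There are finitely many graphs, so (7) gives
$$\|\xi\|_\infty\le C\big(\max_iE_i+\nu\big)\le C\varepsilon e^{-\varphi t}$$
for a.e. large $t$, with a constant that now depends on the solution. By continuity, the bound on $\xi$ holds for all large $t$. Lemma 3 proves statement 1.

Let $\varphi>0$ and $\tilde U_i=U_i+(c_i-2f_0)^2$. By (19), (20) and $2c_i+4f_0\le1+8f_0+\tilde U_i$,
$$\dot{\tilde U}_i\le-\gamma U_i+4f_0\delta_i+\|e_i\|^2+(1+8f_0+\tilde U_i)\|e_i\| .$$
The functions $\delta_i$ and $\|e_i\|$ are bounded and integrable. Thus $\tilde U_i$ is bounded and $U_i$ is integrable. The nondecreasing gain $c_i$ therefore converges. Moreover, $\chi_i$, $u_i$ and $\dot\chi_i$ are bounded, so Barbalat's lemma gives $\chi_i\to0$. ∎

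**Remark 4.** With $\varphi=0$ and $\varepsilon>0$, statement 1 shows that bounded noise of unknown size cannot make the $\kappa_i$ drift. Unlike $T$ in Theorem 1, the time $t_f$ is not prescribed.

## 5 An example

The following example is solved in closed form. Let $n=1$, $A=0$ and $B=Q=1$, so that $K=-1$. Two agents share an undirected edge, and $r_1=r_2\equiv1$. With synchronized clocks, the algorithm of [6] is
$$u_i=c_1(x_j-x_i)+c_2\frac{x_j-x_i}{|x_j-x_i|+\varepsilon e^{-\varphi t}},$$
where $c_1,c_2>0$ are its two coupling strengths.

- If $s_1(0)=s_2(0)=a$, then $u_i\equiv0$ and the error equals $a$ forever.
- If $s_i(0)=0$ but each agent reads $x_j+\nu$ with a constant $\nu>0$, then $x_1=x_2$ and $\dot x_i\to c_1\nu+c_2$. The error diverges however small $\nu$ is.
- Corollary 1 of the arXiv version of [6] replaces the first term by $Kx_i$ to remove the initialization. From $x_1(0)=x_2(0)$ this gives $\dot x_i=-x_i$, so $x_i\to0\ne\bar r$. The summed equation in its proof omits the term $BK\sum_ir_i$.

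Now use Algorithm 1 with exact data and $\delta_i=0$. By Lemma 4 and (8),
$$y_i(t)=1-e^{\Lambda t}\bar w(0)\qquad(t\ge T/2).$$
All residuals $p_i,q_i$ vanish, yet $y_i$ is biased whenever $\bar w(0)\ne0$. The bias is visible in $\operatorname{Im}y_i$, and two resets of (5) cancel it. Hence $\hat r_i=1$ for $t\ge T$. With data errors of size $\nu$, Corollary 1 of the present paper gives $|\hat r_i-1|\le\Gamma\nu$ for $t\ge T$.

## 6 Conclusions

A rotating leak makes the error in the conserved sum locally observable. With sufficiently large gains and known out-degrees, this yields an anonymous average estimator that recovers from any state in a prescribed time on switching strongly connected digraphs. Its error is linear in the perturbations and, for bounded references, in the length of short link outages. On digraphs that are always strongly connected, adaptive gains remove the need for global information. Gains of moderate size, and outages of arbitrary length, are left open.
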